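# On Time Varying Undirected Graphs That Keep Their Own Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of a time-varying Gaussian graphical model weight each observation by its time stamp. We ask how much of the model has to be changing for the time stamps to become redundant. Suppose that $n$ independent, centered observations in dimension $p$ arrive in an unknown order, and that between any two times at least $k$ unknown entries of the covariance matrix move at a speed bounded from below. We show that the smallest edge strength at which the graph can be recovered is of order $(\log p/n)^{2/5}+1/k$, up to a polylogarithmic factor in the second term. The optimal rate for observed times remains attainable if and only if $k\gtrsim (n/\log p)^{2/5}$, with no logarithmic gap in this threshold. The upper bound is achieved in polynomial time by the penalized likelihood estimator, with kernel weights computed from a clock that is learned from the data.

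## 1 Introduction

Gaussian graphical models summarize the dependence among $p$ variables by a network. If $\mathbf X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}=(\omega_{ab})$, then nodes $a\neq b$ are joined when $\omega_{ab}\ne0$, and a missing edge expresses conditional independence. For i.i.d. data, $\ell_1$-penalized procedures recover a sparse graph even when $p$ far exceeds the sample size (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011).

For systems that evolve, Zhou et al. (2008) proposed the model
$$\mathbf x^i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^{t_i}),\qquad i=1,\dots,n,\tag{1}$$
with independent observations and a smooth path $\boldsymbol\Sigma^t=(\sigma^t_{ab})$, $t\in[0,1]$. Kolar and Xing (2011) proved that kernel-weighted estimators recover the edge set $E^\tau$ at a time $\tau$ when its edges have strength at least of order $n^{-1/3}\sqrt{\log p}$. With two derivatives the best exponent is $2/5$; see Lu et al. (2018) for minimax results. All of this work takes the times $t_i$ as given.

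Kolar and Xing motivate the model by gene regulation in a developing organism, where the developmental age of a sample is often unknown. We therefore study (1) with the $t_i$ **unobserved**, under either of two designs.

- **D1.** The times are a uniformly random permutation of $1/n,2/n,\dots,1$. Any fixed unknown order reduces to this case by shuffling.
- **D2.** The times are i.i.d. uniform on $[0,1]$.

The data now have no serial dependence and no trend in the mean. If the variances are constant, no single variable says anything about time. However, many changing correlations might jointly serve as a clock. How many are needed for this clock to be as good as the true time stamps?

Our main contribution is the answer. With $k$ the number of moving covariance entries, the threshold is
$$k_*=(n/\log p)^{2/5}.$$
Theorem 1 recovers the path of covariance matrices and graphs, up to the direction of time, at the rate $1/k_*+1/k$. The moving entries are unknown, may differ from one period to another, and may be a vanishing fraction of all entries. Theorem 6 shows that every procedure loses in rate when $k/k_*\to0$, and that the term $1/k$ is necessary up to logarithms.

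Ordering unlabelled samples is known as pseudotime estimation in biology (Trapnell et al., 2014) and as seriation in statistics. Giraud et al. (2021) obtain optimal rates for latent positions from noisy pairwise affinities, and we share their strategy of a coarse stage followed by refinement on fresh data. Stein and Worah (2024) reconstruct a sparse drift matrix from unordered samples, assuming that an approximate clock exists. Regression on a noisy time variable is an errors-in-variables problem (Fan and Truong, 1993), in which small independent errors cause a bias of the order of their variance (Chesher, 1991). This suggests the term $1/k$ but does not prove it. Our clock has to be discovered, and its error has an unknown law and depends on the very products $x_ax_b$ that are being averaged.

### 1.1 Notation

For a matrix $\mathbf A$ we write $\|\mathbf A\|_1=\sum_{a,b}|A_{ab}|$, $\|\mathbf A\|_\infty=\max_{a,b}|A_{ab}|$ and $\|\mathbf A\|_{\infty,\infty}=\max_a\sum_b|A_{ab}|$. The Frobenius norm is $\|\mathbf A\|_F$, and $|\mathbf y|$ is the Euclidean norm of a vector. Dots denote time derivatives, and $\mathbb P_t,\mathbb E_t$ refer to $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^t)$. The maximum node degree is $d$.

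We fix $\delta\in(0,1/2)$. Unless stated otherwise, positive constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $\delta$, the kernel, and the quantities $\Lambda,M_\infty,M_\Sigma,v$ introduced below. They never depend on $n,p,k$ or $d$.

## 2 Penalized likelihood estimation with a learned clock

We use the estimator
$$\hat{\boldsymbol\Omega}^\tau=\operatorname*{argmin}_{\boldsymbol\Omega\succ0}\Big\{\operatorname{tr}\boldsymbol\Omega\hat{\boldsymbol\Sigma}^\tau-\log\det\boldsymbol\Omega+\lambda\sum_{a\ne b}|\omega_{ab}|\Big\}\tag{2}$$
and denote its edge set by $\hat E^\tau$. The task is to construct $\hat{\boldsymbol\Sigma}^\tau$. The construction uses a bandwidth $h$, two small constants $\epsilon,\rho$, and a kernel $K$.

**Assumption K:** $K$ is an infinitely differentiable, symmetric probability density supported in $[-1,1]$. We write $\bar K$ for its distribution function.

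The first $n_1=\lceil nh^3\rceil$ observations form a pilot sample, with empirical $L^2$ norm $\|\cdot\|_{\rm pil}$. Let $n_2=n-n_1$.

*Step 1: regress each product on many others.* Let $\phi_{ab}(\mathbf x)$ be $x_ax_b$ clipped to $[-h^{-1/4},h^{-1/4}]$, and let $\bar q_{\mathbf A}=\sum_{a,b}A_{ab}\phi_{ab}$. For every pair $a,b$ solve the convex program
$$\hat{\mathbf A}^{ab}\in\operatorname*{argmin}_{\mathbf A\in\mathcal A}\|\phi_{ab}-\bar q_{\mathbf A}\|_{\rm pil},\qquad
\mathcal A=\{\mathbf A=\mathbf A^\top:\ \|\mathbf A\|_1\le1,\ \|\mathbf A\|_{\infty,\infty}\le h^2\}.$$
Among the solutions, greedily select a maximal family $\mathbf A_1,\dots,\mathbf A_m$ whose functions $\bar q_{\mathbf A_j}$ are at least $\epsilon$ apart in $\|\cdot\|_{\rm pil}$. The row constraint lets a fit follow the mean of $x_ax_b$ but not its noise. Diffuse weights play a similar role in factor analysis (Fan and Liao, 2022).

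*Step 2: build a scalar clock.* For $i\le n_1$ let $\mathbf y^i=(\bar q_{\mathbf A_j}(\mathbf x^i))_{j\le m}$, and put $\eta=h^{1/8}$. Retain $\mathbf y^i$ if at least $n_1\eta^{3/2}$ of these points lie within distance $3\eta$ of it. Take a maximal $\rho$-separated subset of the retained points and compute its minimum spanning tree, as in de Figueiredo and Gomes (1994) and Trapnell et al. (2014). If the tree is not a path, declare failure. Otherwise list its vertices in order as $\mathbf z_1,\dots,\mathbf z_L$, and define
$$\psi(\mathbf y)=\frac{\sum_l l\,e^{-|\mathbf y-\mathbf z_l|^2/(2\rho^2)}}{\sum_l e^{-|\mathbf y-\mathbf z_l|^2/(2\rho^2)}},\qquad
\mathbf Q(\mathbf x)=(\mathbf x^\top\mathbf A_j\mathbf x)_{j\le m},\qquad U=\psi\circ\mathbf Q .$$

*Step 3: smooth around a quantile of the clock.* Put $U_i=U(\mathbf x^i)$. Let $\hat u_\tau$ solve $n_2^{-1}\sum_{i>n_1}\bar K((u-U_i)/h)=\tau$, and set
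$$\hat{\boldsymbol\Sigma}^\tau=\frac{\sum_{i>n_1}K((U_i-\hat u_\tau)/h)\,\mathbf x^i(\mathbf x^i)^\top}{\sum_{i>n_1}K((U_i-\hat u_\tau)/h)}.\tag{3}$$

We turn to the conditions on the model. The first two follow Kolar and Xing (2011).

**Assumption C:** For all $t\in[0,1]$, the eigenvalues of $\boldsymbol\Sigma^t$ lie in $[1/\Lambda,\Lambda]$ and $\|\boldsymbol\Sigma^t\|_{\infty,\infty}\le M_\infty$.

**Assumption S:** Each $\sigma_{ab}^t$ is twice continuously differentiable in $t$, with $|\dot\sigma^t_{ab}|,|\ddot\sigma^t_{ab}|\le M_\Sigma$.

The next condition takes the place of the time stamps.

**Assumption M:** There are $v>0$ and $k\ge1$ such that, for all $s\ne t$, at least $k$ pairs $a\le b$ satisfy $|\sigma^s_{ab}-\sigma^t_{ab}|\ge v|s-t|$. The pairs may depend on $s$ and $t$.

For bounded degree it suffices that $k$ edge weights $\omega_{ab}$ move in this way. Indeed, the identity $\boldsymbol\Omega^s-\boldsymbol\Omega^t=\boldsymbol\Omega^s(\boldsymbol\Sigma^t-\boldsymbol\Sigma^s)\boldsymbol\Omega^t$ then gives **M** with $k/(2(d+1)^2)$ pairs and speed $v/(\Lambda^2(d+1))$.

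The last condition, due to Ravikumar et al. (2011), serves only to pass from (3) to (2). Let $S$ be the support of $\boldsymbol\Omega^\tau$ and let $\mathcal I=\boldsymbol\Sigma^\tau\otimes\boldsymbol\Sigma^\tau$.

**Assumption F:** For some $\alpha\in(0,1]$ and $M_{\mathcal I}<\infty$, we have $\|\mathcal I_{S^cS}\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le1-\alpha$ and $\|\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le M_{\mathcal I}$.

**Theorem 1.** *Assume **C**, **S**, **M** and **K**, under design D1 or D2. There are positive constants $\epsilon,\rho,c_0,C_0,C_1$ with the following property. If*
$$\max\{1/k_*,\ C_0/k\}\le h^2\le c_0,\tag{4}$$
*then with probability at least $1-1/p$, both statements below hold for the path $\boldsymbol\Sigma^t$ or both hold for its reversal $\boldsymbol\Sigma^{1-t}$.*

1. $\displaystyle\sup_{\tau\in[\delta,1-\delta]}\|\hat{\boldsymbol\Sigma}^\tau-\boldsymbol\Sigma^\tau\|_\infty\le C_1h^2$.
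2. *Let $\lambda=8C_1h^2/\alpha$ and suppose $(d+1)h^2\le c_1$, where $c_1>0$ depends also on $\alpha$ and $M_{\mathcal I}$. At every $\tau\in[\delta,1-\delta]$ at which **F** holds,*
$$\{(a,b):a\ne b,\ |\omega^\tau_{ab}|>3M_{\mathcal I}\lambda\}\subseteq\hat E^\tau\subseteq E^\tau .$$

With the smallest admissible $h$, edges of strength $(\log p/n)^{2/5}+1/k$, times a constant, are recovered once $n\gtrsim (d+1)^{5/2}\log p$ and $k\gtrsim d+1$. In particular, about $n^{1/3}$ moving entries already give, at interior times, the guarantee that Kolar and Xing (2011) obtained with time stamps. The first statement requires no sparsity of the graph.

The theorem does not rest on dating the observations accurately. In the examples of Section 3, one observation has Fisher information of order $k$ about its time, so dating errors are of order $k^{-1/2}$. At the threshold they are as wide as the smoothing window. Nevertheless the error in the graph is of the order of their square.

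### 2.1 Proof of Theorem 1

We divide the argument into four propositions. The bias calculation is given here, and the other three are proved in the supplementary material. The constants are chosen in the order $\epsilon,C_0,\rho,c_0$, with $C_0\geq1$. Thus $h$ is as small as we need, and (4) gives $nh^5\ge\log p$ and $1/h\le p$.

For $\mathbf A\in\mathcal A$, put $\mu_{\mathbf A}(t)=\operatorname{tr}\mathbf A\boldsymbol\Sigma^t$. Its first two derivatives are bounded by $M_\Sigma$. The spectral norm of $\mathbf A$ is at most $h^2$, and $\|\mathbf A\|_F^2\le\|\mathbf A\|_1\|\mathbf A\|_\infty\le h^2$. Hence
$$\operatorname{Var}_t(\mathbf x^\top\mathbf A\mathbf x)\le2\Lambda^2h^2,\qquad
|\operatorname{Cov}_t(x_ax_b,\mathbf x^\top\mathbf A\mathbf x)|=2|(\boldsymbol\Sigma^t\mathbf A\boldsymbol\Sigma^t)_{ab}|\le2\Lambda^2h^2.\tag{5}$$

Let $\boldsymbol\mu=(\mu_{\mathbf A_j})_{j\le m}$, and let $\mathcal E_1$ be the event that:

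- $m\le C$, and $|\boldsymbol\mu(s)-\boldsymbol\mu(t)|\ge v|s-t|/2$ for all $s,t$;
- $n_1^{-1}\sum_{i\le n_1}|\mathbf y^i-\boldsymbol\mu(t_i)|^2\le C\sqrt h$;
- every interval $I\subseteq[0,1]$ contains a fraction at least $|I|-Ch$ of the pilot times.

**Proposition 2.** $\mathbb P[\mathcal E_1]\ge1-Cp^{-2}$.

**Proposition 3.** *On $\mathcal E_1$, the tree in Step 2 is a path, and the first and second derivatives of $\psi$ are bounded by $C$ on $\mathbb R^m$. After possibly reversing time, $g=\psi\circ\boldsymbol\mu$ satisfies $c\le\dot g\le C$.*

From now on we fix a pilot sample in $\mathcal E_1$ and this direction of time. For $s\in[\delta/2,1-\delta/2]$ and nodes $a,b$, define $Z=(U(\mathbf x)-g(s))/h$ and
$$F_1=\bar K(-Z),\qquad F_2=h^{-1}K(Z),\qquad F_3=h^{-1}K(Z)(x_ax_b-\sigma^s_{ab}).$$

**Proposition 4.** *Uniformly in $s,a,b$,*
$$\int_0^1\mathbb E_tF_1\,dt=s+\mathcal O(h^2),\qquad\int_0^1\mathbb E_tF_2\,dt=\frac1{\dot g(s)}+\mathcal O(h),\qquad\int_0^1\mathbb E_tF_3\,dt=\mathcal O(h^2).$$

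*Proof.* Put $\gamma=\dot g(s)$ and $\mathcal J[f]=h^{-1}\int_0^1\mathbb E_tf(t,\mathbf x)\,dt$. Write $f=\mathcal O_*(\beta)$ if, for some fixed $j$ and every $r\ge1$,
$$(\mathbb E_t|f|^r)^{1/r}\le C_r\,\beta\,(1+|t-s|/h)^j\quad\text{for all }t.$$
These orders multiply, by Hölder's inequality. The $L^r$ norm of a centered Gaussian quadratic form is at most $C_r$ times its standard deviation. So by (5) and **S**, both $t-s$ and $\mathbf Q-\boldsymbol\mu(s)$ are $\mathcal O_*(h)$.

*Localization.* We have $|U-g(t)|\le C|\mathbf Q-\boldsymbol\mu(t)|$ and $\dot g\ge c$. Markov's inequality therefore gives, for every $r$,
$$\mathbb P_t[|Z|\le1]\le C_r(1+|t-s|/h)^{-r},\qquad\mathbb P_0[Z>-1]+\mathbb P_1[Z<1]\le Ch^2.\tag{6}$$
By the Cauchy–Schwarz inequality, for any fixed bounded $\chi$ supported in $[-1,1]$,
$$f=\mathcal O_*(\beta)\quad\Longrightarrow\quad\mathcal J[\chi(Z)f]=\mathcal O(\beta).\tag{7}$$

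*Two identities.* For smooth $F$ whose derivatives grow polynomially, Gaussian integration by parts (Price, 1958; Stein, 1981) gives
$$\frac d{dt}\mathbb E_tF=\tfrac12\mathbb E_t\operatorname{tr}(\dot{\boldsymbol\Sigma}^t\nabla^2F),\qquad
\mathbb E_t[(x_ax_b-\sigma^t_{ab})F]=\mathbb E_t(\boldsymbol\Sigma^t\nabla^2F\,\boldsymbol\Sigma^t)_{ab}.\tag{8}$$
Let $\psi_j,\psi_{jl}$ denote partial derivatives, evaluated at $\mathbf Q$ unless indicated. For a matrix $\mathbf B$ put $T_{jl}=\mathbf x^\top\mathbf A_l\mathbf B\mathbf A_j\mathbf x$. For smooth $\Phi$, the chain rule gives
$$\tfrac12\operatorname{tr}\big(\mathbf B\nabla^2[\Phi(Z)]\big)=\frac{\Phi'(Z)}h\Big[\sum_j\psi_j\operatorname{tr}\mathbf B\mathbf A_j+2\sum_{j,l}\psi_{jl}T_{jl}\Big]+\frac{2\Phi''(Z)}{h^2}\sum_{j,l}\psi_j\psi_lT_{jl}.\tag{9}$$

First take $\mathbf B=\dot{\boldsymbol\Sigma}^t$. Then $\sum_j\psi_j\operatorname{tr}\mathbf B\mathbf A_j=\nabla\psi(\mathbf Q)^\top\dot{\boldsymbol\mu}(t)=\gamma+\mathcal O_*(h)$, and
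$$|\mathbb E_tT_{jl}|\le M_\Sigma\|\mathbf A_j\boldsymbol\Sigma^t\mathbf A_l\|_1\le M_\Sigma M_\infty h^2 .$$
The vector of absolute row sums of any $\mathbf A\in\mathcal A$ has Euclidean norm at most $h$. Each entry of $\mathbf A_l\mathbf B\mathbf A_j$ is bounded by $M_\Sigma$ times the product of the two corresponding row sums, so $\|\mathbf A_l\mathbf B\mathbf A_j\|_F\le M_\Sigma h^2$. Thus $T_{jl}=\mathcal O_*(h^2)$, and
$$h\frac d{dt}\mathbb E_t\Phi(Z)=\mathbb E_t\big[\Phi'(Z)(\gamma+\mathcal O_*(h))+\Phi''(Z)\,\mathcal O_*(h)\big].\tag{10}$$

Next take $\mathbf B=\boldsymbol\Sigma^t\mathbf e_b\mathbf e_a^\top\boldsymbol\Sigma^t$. Now $T_{jl}$ is a product of two centered Gaussian variables with standard deviations $\mathcal O(h^2)$, so $T_{jl}=\mathcal O_*(h^4)$. The function $b_j(t)=\operatorname{tr}\mathbf B\mathbf A_j=(\boldsymbol\Sigma^t\mathbf A_j\boldsymbol\Sigma^t)_{ab}$ satisfies $|b_j|\le\Lambda^2h^2$ and $|\dot b_j|\le2M_\Sigma M_\infty h^2$. The number $\kappa=2h^{-1}\sum_j\psi_j(\boldsymbol\mu(s))b_j(s)$ is $\mathcal O(h)$ and depends on neither $t$ nor $\mathbf x$. We obtain
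$$\mathbb E_t[(x_ax_b-\sigma^t_{ab})K(Z)]=\mathbb E_t\big[K'(Z)(\kappa+\mathcal O_*(h^2))+K''(Z)\,\mathcal O_*(h^2)\big].\tag{11}$$

*The mass of the window.* Let $\chi$ be smooth and supported in $[-1,1]$. Apply (10) with $\Phi'=\chi$, divide by $h$ and integrate over $t$. By (6) and (7),
$$\gamma\,\mathcal J[\chi(Z)]=\int\chi+\mathcal O(h).\tag{12}$$
The choice $\chi=K$ proves the second claim.

*The selection bias.* Since $\int K'=0$, (12) gives $\mathcal J[K'(Z)]=\mathcal O(h)$. Together with (11) and (7), this yields
$$\mathcal J[K(Z)(x_ax_b-\sigma^t_{ab})]=\mathcal O(h^2)\quad\text{uniformly in }a,b.\tag{13}$$

*The center of the window.* Let $\mathbf A_*=\sum_j\psi_j(\boldsymbol\mu(s))\mathbf A_j$, so that $\|\mathbf A_*\|_1\le C$. Taylor's formula gives
$$hZ=\gamma(t-s)+\operatorname{tr}\mathbf A_*(\mathbf x\mathbf x^\top-\boldsymbol\Sigma^t)+\mathcal O_*(h^2).$$
Multiply by $K(Z)$ and apply $\mathcal J$. The left side becomes $\mathcal O(h^2)$, by (12) with the odd function $\chi(z)=zK(z)$. The trace term becomes $\mathcal O(h^2)$, by (13). Therefore
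$$\mathcal J[K(Z)(t-s)]=\mathcal O(h^2).\tag{14}$$
As $\sigma^t_{ab}-\sigma^s_{ab}=\dot\sigma^s_{ab}(t-s)+\mathcal O_*(h^2)$, the third claim follows from (13) and (14).

*The quantile.* Integrate by parts in $t$ and use (10) with $\Phi(z)=\bar K(-z)$:
$$\int_0^1\mathbb E_tF_1\,dt=s\,\mathbb E_0F_1+(1-s)\,\mathbb E_1F_1+\gamma\,\mathcal J[K(Z)(t-s)]+\mathcal O(h^2).$$
By (6) and (14) this equals $s+\mathcal O(h^2)$. □

Let $\hat F_j$ be the average of $F_j$ over the last $n_2$ observations. Let $\mathcal E_2$ be the event that $|\hat F_j-\int_0^1\mathbb E_tF_j\,dt|\le Ch^2$ for $j=1,2,3$ and all $s,a,b$.

**Proposition 5.** *Conditionally on any pilot sample in $\mathcal E_1$, the event $\mathcal E_2$ has probability at least $1-Cp^{-2}$.*

We finish the proof on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-1/p$ because $p\ge1/h$ is large. The function that defines $\hat u_\tau$ is continuous and nondecreasing, and its value at $u=g(s)$ is $\hat F_1=s+\mathcal O(h^2)$. Hence $\hat u_\tau=g(s)$ for some $s\in[\delta/2,1-\delta/2]$ with $|s-\tau|\le Ch^2$. For this $s$,
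$$\hat\sigma^\tau_{ab}-\sigma^s_{ab}=\hat F_3/\hat F_2=\mathcal O(h^2),$$
and **S** gives the first statement.

For the second statement we use a deterministic consequence of Lemmas 4–6 of Ravikumar et al. (2011). Assume **C** and **F**, and let $\hat{\boldsymbol\Sigma}^\tau$ be positive semidefinite with positive diagonal. Suppose that $\|\hat{\boldsymbol\Sigma}^\tau-\boldsymbol\Sigma^\tau\|_\infty\le\alpha\lambda/8$ and that $(d+1)\lambda$ is below a positive constant depending on $\alpha,M_\infty,M_{\mathcal I}$. Then $\hat{\boldsymbol\Omega}^\tau$ vanishes outside $S$, and
$$\|\hat{\boldsymbol\Omega}^\tau-\boldsymbol\Omega^\tau\|_\infty\le2M_{\mathcal I}(1+\alpha/8)\lambda\le3M_{\mathcal I}\lambda.$$
The hypotheses hold by (3), the first statement and the choice of $\lambda$. This proves Theorem 1. □

## 3 Lower bounds

We now show that the requirement on $k$ is necessary, even for graphs of degree one. We work at $\tau=1/2$, where the direction of time plays no role.

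Consider the paths with $d\le1$ that satisfy **C**, **S**, **M**, and **F** at $\tau=1/2$, with
$$\Lambda=M_\infty=2,\quad M_\Sigma=1,\quad v=\tfrac12,\quad\alpha=1,\quad M_{\mathcal I}=4 .$$
Call $\omega$ *recoverable* if some estimator returns $E^\tau$ with probability at least $3/4$ for every such path whose edges at time $\tau$ all satisfy $|\omega^\tau_{ab}|\ge\omega$. Let $\omega^*$ be the infimum of the recoverable values. Theorem 1 gives $\omega^*\le C(1/k_*+1/k)$, a bound that is trivial when $k$ or $k_*$ is bounded.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds under either design. If $p\ge\max\{4k,C\}$ and $n\ge\max\{\log p,C\}$, then*
$$\text{(a)}\quad\omega^*\ge\frac c{k_*}\max\Big\{1,\Big(\frac{k_*}k\Big)^{2/7}\Big\},\qquad\qquad\text{(b)}\quad\omega^*\ge\frac c{k\log^7n}.$$
*The bound $c/k_*$ also holds when the times are observed.*

By (a) and Theorem 1, $\omega^*$ has the order $1/k_*$ of the problem with time stamps exactly when $k/k_*$ is bounded away from zero. By (b), the rate of Theorem 1 is optimal up to logarithms below the threshold as well. The lower bounds persist if the constants defining the class are relaxed.

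### 3.1 Proof of Theorem 6

We use $k$ independent pairs of coordinates as a clock. Each pair has precision matrix $\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}$ with $\theta=(t-1/2)/2$. Their joint density is
$$\varphi_t(\mathbf z)=(2\pi)^{-k}(1-\theta^2)^{k/2}e^{-|\mathbf z|^2/2-\theta W},\qquad W=\sum_{j\le k}z_{2j-1}z_{2j}.$$
The remaining coordinates contain $M\ge p/4-1$ disjoint *probe* pairs. These coordinates are standard normal and independent of the clock. They are also mutually independent, except that one probe pair may have correlation
$$f(t)=\Delta^2\sum_{j\in\mathcal R}\xi_j\,b\Big(\frac{t-1/2}\Delta-j\Big),\qquad\xi_j\in\{-1,0,1\}.$$
Here $\mathcal R$ is a set of $R$ consecutive integers containing $0$, and $\Delta\le1/(4R)$ is a positive multiple of $1/n$. The function $b$ is a fixed smooth bump supported in $[-1/2,1/2]$, with $|b|,|b'|,|b''|\le1$ and $b(0)>0$.

Direct calculation verifies **C**, **S** and **M**. At $\tau=1/2$ the covariance is the identity apart from the probe block, so $\mathcal I_{S^cS}=0$ and $\|\mathcal I_{SS}^{-1}\|_{\infty,\infty}\le4$. The graph at that time is empty if $\xi_0=0$. Otherwise it consists of one edge of strength at least $b(0)\Delta^2$.

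For $t\in[1/2-\Delta/2,1/2+\Delta/2)$, call $\{t+j\Delta:j\in\mathcal R\}$ a *group*. On a group the probe correlations are $\xi_j\beta$, for a common $\beta$ with $|\beta|\le\Delta^2$. We reveal the group of every observation, or its exact time if it belongs to no group. This can only help an estimator, and the revealed information has the same law under all our hypotheses. So do the observations outside the groups.

Under D1 there are $n\Delta$ complete groups. Given the revealed information they are independent, and each consists of $R$ observations in uniformly random order. We call the law of such an $R$-tuple the *group law*. Under D2 an observation falls in a group with probability $R\Delta$, and its conditional law is then a one-observation marginal of the group law. Thus divergence bounds for group laws apply to both designs.

**Lemma 7.** *Let $\mathcal R=\{0,1\}$ and $(\xi_0,\xi_1)=(1,-1)$. The Kullback–Leibler divergence of the group law from the group law with $f=0$ is at most $C\Delta^4\min\{1,k\Delta^2\}$.*

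*Proof.* Let $\ell_\beta$ be the likelihood ratio of a standard normal pair with correlation $\beta$ to an independent pair. Under independence, Mehler's formula gives $\mathbb E\,\ell_\beta\ell_{\beta'}=(1-\beta\beta')^{-1}$.

Let $w$ be the conditional probability, given the two clock vectors, that the first observation is the earlier one. The likelihood ratio of the group laws is $w\,\ell_\beta\otimes\ell_{-\beta}+(1-w)\,\ell_{-\beta}\otimes\ell_\beta$. Under $f=0$, its second moment given the clock vectors is
$$\frac{w^2+(1-w)^2}{(1-\beta^2)^2}+\frac{2w(1-w)}{(1+\beta^2)^2}\le1+2\beta^2(2w-1)^2+C\beta^4 .$$
If $W_1,W_2$ are the two values of $W$, then $2w-1=\tanh(\Delta(W_1-W_2)/4)$ and $\mathbb E(W_1-W_2)^2\le C(k+k^2\Delta^2)$. Hence $\mathbb E(2w-1)^2\le C\min\{1,k\Delta^2\}$. Since $|\beta|\le\Delta^2$, the stated bound holds for the $\chi^2$ divergence, which dominates the Kullback–Leibler divergence. □

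To prove (a), place this $f$ on one of the $M$ probe pairs. The resulting $M$ hypotheses have distinct graphs, and each is within divergence $Cn\Delta^5\min\{1,k\Delta^2\}$ of the hypothesis $f=0$. Take
$$\Delta=c'\max\Big\{\Big(\frac{\log p}n\Big)^{1/5},\Big(\frac{\log p}{nk}\Big)^{1/7}\Big\},$$
rounded down to a multiple of $1/n$. For small $c'$ the divergence is at most $\frac14\log M$. By Fano's inequality, the average probability of success is then at most $\frac14+\log2/\log M\le\frac12$. So $\omega^*\ge b(0)\Delta^2$, which is (a). With observed times the same calculation applies with $w\in\{0,1\}$ and gives $c/k_*$.

For (b) we use longer groups and match moments.

**Lemma 8.** *Let $T_0,T_1\subseteq\mathcal R$ satisfy $\sum_{j\in T_0}j^q=\sum_{j\in T_1}j^q$ for $q=0,\dots,r-1$, and let $\Delta\le1/(8R^{3/2}\sqrt k)$. Then the group laws for $\xi=\mathbb 1_{T_0}$ and $\xi=\mathbb 1_{T_1}$ are within total variation distance $\frac32e^{-r}$.*

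*Proof.* Fix a group with base point $t$, and a statistic $\chi$ of $R$ observations with $|\chi|\le1$. Consider $|T_0|$ independent observations with clock times $t+u_j$ and probe correlation $\beta$, together with $R-|T_0|$ more with clock times $t+u'_j$ and probe correlation $0$. Let $H(\mathbf u,\mathbf u')$ be the mean of $\chi$ after these are shuffled.

The function $H$ is analytic near zero, symmetric in $\mathbf u$, and symmetric in $\mathbf u'$. Its Taylor term of degree $q$ is therefore a polynomial in the power sums of $\mathbf u$ and of $\mathbf u'$ of degree at most $q$. The complements $T_i^c=\mathcal R\setminus T_i$ also have equal power sums of degree below $r$. Consequently
$$\Psi(\zeta)=H(\zeta\Delta T_0,\zeta\Delta T_0^c)-H(\zeta\Delta T_1,\zeta\Delta T_1^c)$$
has a zero of order at least $r$ at $\zeta=0$.

The density $\varphi_s$ extends holomorphically to complex $s$ with $|s-1/2|\le1/2$. There $|\theta|\le1/4$, and
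$$\int|\varphi_s|=\Big(\frac{|1-\theta|\,|1+\theta|}{1-(\operatorname{Re}\theta)^2}\Big)^{k/2}\le e^{k(\operatorname{Im}s)^2}.$$
So $\Psi$ is holomorphic on $|\zeta|\le e$ and bounded there by $2\exp(kR(eR\Delta)^2)\le3$. The Schwarz lemma gives $|\Psi(1)|\le3e^{-r}$. Finally, $\Psi(1)$ is the difference between the means of $\chi$ under the two group laws. □

Take $r=\lceil\log 6n\rceil$. Suitable sets come from the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see Borwein et al., 1999). The subsets of $\{1,\dots,R\}$ have at most $(R+1)^{r^2}$ different vectors of power sums of degree below $r$. This is less than $2^R$ for $R=\lceil Cr^2\log r\rceil$, so two distinct subsets share a vector. Translation preserves this property, and we translate so that $0$ lies in exactly one of them.

If $k>n$, then (b) follows from (a). Otherwise let $\Delta$ be $1/(8R^{3/2}\sqrt k)$ rounded down to a multiple of $1/n$, which loses at most a factor of two for large $n$. By Lemma 8, the two hypotheses are within total variation distance $\frac32ne^{-r}\le\frac14$. Their graphs differ, so no estimator succeeds with probability $3/4$ under both. Hence
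$$\omega^*\ge b(0)\Delta^2\ge \frac{c}{kR^3}\ge \frac{c}{k\log^7n}.\qquad\square$$

## 4 Discussion

We have determined when time stamps affect the rate of graph recovery in model (1). Once about $(n/\log p)^{2/5}$ covariance entries are moving, the time stamps are worth only a constant factor. Below that level the number of moving entries sets the accuracy, and further samples improve it only by logarithmic factors.

The analysis has several limits. Below the threshold our bounds differ by a power of $\log n$, and we do not know the exact logarithmic factor. Theorem 1 excludes the ends of the time interval, and its bandwidth requires a lower bound on $k$. Its constants involve a covering number that grows quickly as $v\to0$, so the procedure establishes a rate and is not tuned for practice. The case of very many entries that each move very slowly remains open.

## Supplementary material

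### Technical results of Section 2.1

#### Deviation of the pilot sample

For a function $f(t,\mathbf x)$, let $\|f\|^2=\int_0^1\mathbb E_tf^2\,dt$ and $\|f\|_{\rm pil}^2=n_1^{-1}\sum_{i\le n_1}f(t_i,\mathbf x^i)^2$.

**Lemma 9.** *With probability at least $1-Cp^{-2}$, every interval $I\subseteq[0,1]$ contains a fraction at least $|I|-Ch$ of the pilot times, and for all $\mathbf A,\mathbf B\in\mathcal A$ and all $a,b$,*
$$\|\bar q_{\mathbf A}-\mu_{\mathbf A}\|^2_{\rm pil}\le C\sqrt h,\tag{15}$$
$$\big|\,\|\bar q_{\mathbf A}-\bar q_{\mathbf B}\|_{\rm pil}-\|\mu_{\mathbf A}-\mu_{\mathbf B}\|\,\big|\le Ch^{1/4},\tag{16}$$
$$\|\sigma_{ab}-\mu_{\hat{\mathbf A}^{ab}}\|\le\|\sigma_{ab}-\mu_{\mathbf A}\|+Ch^{1/4}.\tag{17}$$

*Proof.* Let $\mathcal F$ consist of all the functions $\phi_{ab}(\mathbf x)$ and $\sigma_{ab}^t$. A product of two members is bounded by $h^{-1/2}$, and $\log p/n_1\le h^2$. By Hoeffding's inequality and a union bound, with probability at least $1-Cp^{-2}$ the pilot averages of all these products are within $C\sqrt h$ of their means.

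Under D1 we apply the inequality twice: to the observations given the times, and to the times, which are sampled without replacement (Hoeffding, 1963, Theorem 4). The means are then grid averages. They differ from the integrals by $\mathcal O(h^{-1/2}/n)$, because by **C** and **S** the law of any four coordinates is Lipschitz in $t$ in total variation. The claim about intervals follows in the same way, using endpoints on a grid of mesh $h$.

On this event, $|\,\|f\|_{\rm pil}^2-\|f\|^2|\le C\sqrt h$ for every linear combination $f$ of members of $\mathcal F$ whose coefficients have absolute sum at most $2$.

Since $|\phi_{ab}-x_ax_b|\le h|x_ax_b|^5$, clipping changes each such function by $\mathcal O(h)$ in $\|\cdot\|$. By (5), therefore, $\|\bar q_{\mathbf A}-\mu_{\mathbf A}\|\le Ch$, which gives (15) and (16). Also by (5),
$$\|\phi_{ab}-\bar q_{\mathbf A}\|^2_{\rm pil}=\int_0^1\operatorname{Var}_t(x_ax_b)\,dt+\|\sigma_{ab}-\mu_{\mathbf A}\|^2+\mathcal O(\sqrt h).$$
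The integral does not depend on $\mathbf A$, so (17) follows from the definition of $\hat{\mathbf A}^{ab}$. □

#### Proof of Proposition 2

We work on the event of Lemma 9. Let $\mathcal H$ be the class of $C^2$ functions on $[0,1]$ with $|f|\le\Lambda$ and $|\dot f|,|\ddot f|\le M_\Sigma$. It contains every $\sigma_{ab}$ and every $\mu_{\mathbf A}$, and it is totally bounded in $L^2$.

Put $\ell=v/(8M_\Sigma)$, which is at most $1/8$ by **M** and **S**. Suppose that $f_1,f_2\in\mathcal H$ and $|\dot f_1-\dot f_2|>v/2$ somewhere. Then $|\dot f_1-\dot f_2|\ge v/4$ on an interval of length $\ell$, so $\|f_1-f_2\|^2\ge v^2\ell^3/192$. We can thus fix $\epsilon$ such that
$$f_1,f_2\in\mathcal H,\ \ \|f_1-f_2\|\le3\epsilon\quad\Longrightarrow\quad\sup_t|\dot f_1-\dot f_2|\le v/2.\tag{18}$$
By (16), the functions $\mu_{\mathbf A_j}$ are $\epsilon/2$-separated, so $m\le C$. The second condition of $\mathcal E_1$ now follows from (15), and the third is part of Lemma 9.

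It remains to show that $\boldsymbol\mu$ separates times. Fix $s\ne t$, and let $D$ be the set of pairs supplied by **M**.

We claim that each node belongs to at most $4M_\infty/(v\ell)$ pairs of $D$. If $|s-t|\ge\ell$, put $(s',t')=(s,t)$. Otherwise let $[s',t']\subseteq[0,1]$ be an interval of length $\ell$ containing $s$ and $t$. On it, $|\dot\sigma_{ab}|\ge v/2$ for all $(a,b)\in D$, by the mean value theorem and **S**. In both cases $|\sigma_{ab}^{s'}-\sigma_{ab}^{t'}|\ge v\ell/2$ on $D$. The claim follows from $\|\boldsymbol\Sigma^{s'}-\boldsymbol\Sigma^{t'}\|_{\infty,\infty}\le2M_\infty$.

Partition $\mathcal H$ into $N\le C$ sets of diameter at most $\epsilon$. One of them contains $\sigma_{ab}$ for all pairs in some $D'\subseteq D$ with $|D'|\ge k/N$. The matrix
$$\mathbf A=\frac1{2|D'|}\sum_{(a,b)\in D'}(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)$$
has $\|\mathbf A\|_1=1$ and row sums at most $4M_\infty N/(v\ell k)$. For a suitable $C_0$, (4) therefore gives $\mathbf A\in\mathcal A$.

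Take any $(a,b)\in D'$. Then $\|\sigma_{ab}-\mu_{\mathbf A}\|\le\epsilon$. By (17), (16) and maximality in Step 1, some $j$ satisfies $\|\sigma_{ab}-\mu_{\mathbf A_j}\|\le2\epsilon+Ch^{1/4}\le3\epsilon$. By (18),
$$|\mu_{\mathbf A_j}(s)-\mu_{\mathbf A_j}(t)|\ge|\sigma^s_{ab}-\sigma^t_{ab}|-v|s-t|/2\ge v|s-t|/2.\qquad\square$$

#### Proof of Proposition 3

Until the last paragraph, constants do not depend on $\rho$. We take $\rho$ small, and then $h$ so small that $\eta\le\rho^2$. On $\mathcal E_1$ we have $v/2\le|\dot{\boldsymbol\mu}|\le C$ and $|\ddot{\boldsymbol\mu}|\le C$.

*The retained points.* Call $\mathbf y^i$ good if $|\mathbf y^i-\boldsymbol\mu(t_i)|\le\eta$. By Markov's inequality, the fraction of other points is at most $C\eta^2<\eta^{3/2}$. So every retained point is within $3\eta$ of a good point, and hence within $4\eta$ of the curve $\boldsymbol\mu$.

Conversely, for every $t$, the good points with $|\boldsymbol\mu(t_i)-\boldsymbol\mu(t)|\le\eta$ make up a fraction at least $c\eta-Ch-C\eta^2\ge\eta^{3/2}$. So every good point is retained, and every $\boldsymbol\mu(t)$ is within $2\eta$ of a retained point.

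*The tree.* Number the $\rho$-separated points so that $|\mathbf z_l-\boldsymbol\mu(s_l)|\le4\eta$ with $s_1<\dots<s_L$. Separation and maximality imply that
$$c\rho\le s_{l+1}-s_l\le C\rho,\qquad\min_l|t-s_l|\le C\rho\ \text{ for all }t,\qquad2\le L\le C/\rho .$$
For $l<l'$ and any $t$, Taylor's formula then gives
$$\mathbf z_{l'}-\mathbf z_l=(s_{l'}-s_l)(\dot{\boldsymbol\mu}(t)+\mathbf r),\qquad|\mathbf r|\le C(|s_l-t|+|s_{l'}-t|+\rho).\tag{19}$$

We claim that $|\mathbf z_{l'}-\mathbf z_l|>|\mathbf z_{j+1}-\mathbf z_j|$ whenever $l\le j<l'$ and $l'\ge l+2$. The right side is at most $C\rho$, and the left side is at least $v(s_{l'}-s_l)/2-8\eta$. We may therefore assume $s_{l'}-s_l\le C\rho$. By (19), each length then equals $|\dot{\boldsymbol\mu}(s_l)|$ times its time gap, up to $\mathcal O(\rho^2)$. The two gaps differ by at least $c\rho$, which proves the claim.

Every edge between nonconsecutive points is thus the unique longest edge of a cycle. Hence the minimum spanning tree is the path $\mathbf z_1,\dots,\mathbf z_L$. Step 2 finds this numbering or its reverse, and in the second case we reverse time.

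*Monotonicity.* With $w_l=e^{-|\boldsymbol\mu(t)-\mathbf z_l|^2/(2\rho^2)}\le1$, differentiation gives
$$\dot g(t)=\frac{\sum_{l<l'}w_lw_{l'}(l'-l)\,(\mathbf z_{l'}-\mathbf z_l)^\top\dot{\boldsymbol\mu}(t)}{\rho^2\big(\sum_lw_l\big)^2}.$$
By (19), there is a constant $r_0>0$ such that the inner product is at least $c\rho$ whenever $s_l$ and $s_{l'}$ are both within $r_0$ of $t$. One such pair consists of consecutive indices with times within $C\rho$ of $t$, and both of its weights are at least $c$.

Every other term has a weight below $e^{-c/\rho^2}$, so these terms total at most $C\rho^{-3}e^{-c/\rho^2}$ in absolute value. For small $\rho$ the numerator is thus at least $c\rho$. The denominator is at most $\rho^2L^2\le C$.

Now fix $\rho$, so that $\dot g\ge c$. The normalized weights in $\psi$ are a softmax of boundedly many affine functions with bounded slopes $\mathbf z_l/\rho^2$. Hence the first and second derivatives of $\psi$ are bounded on $\mathbb R^m$, and $\dot g\le C$. □

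#### Proof of Proposition 5

Under D1 we condition on all the times as well. Under either design the last $n_2$ observations are then independent, and $U$ is a fixed function.

*Means.* Under D2, the mean of $\hat F_j$ is exactly $\int_0^1\mathbb E_tF_j\,dt$. Under D1, note that $|\mathbb E_tF_j|\le C/h$. Also, by (8),
$$\Big|\frac d{dt}\mathbb E_tF_j\Big|\le M_\Sigma\,\mathbb E_t\|\nabla^2F_j\|_1\le Ch^{-3},$$
because $\|\mathbf A_l\|_1\le1$ and $\|\mathbf A_l\mathbf x\|_1$ has bounded moments. The average over the full grid, in either direction of time, therefore differs from the integral by at most $C/(nh^3)\le Ch^2$. Deleting the pilot times changes it by at most $Cn_1/(nh)\le Ch^2$.

*Fluctuations.* For $j=2,3$ and integers $r\ge2$, the Cauchy–Schwarz inequality, (6) and Gaussian moment bounds give
$$\mathbb E_t|F_j|^r\le r!\,(C/h)^r\,(1+|t-s|/h)^{-2}.$$
The last factor averages to at most $Ch$ under either design. Bernstein's inequality, with variance proxy and scale both $C/h$, shows that with probability at least $1-2p^{-8}$,
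$$|\hat F_j-\mathbb E\hat F_j|\le C\Big(\sqrt{\frac{\log p}{nh}}+\frac{\log p}{nh}\Big)\le Ch^2 .$$
For the bounded function $F_1$, the same bound follows from Hoeffding's inequality.

*Uniformity.* Take a union bound over $a,b$ and over a grid of values of $s$ with mesh $h^4$, which has at most $Cp^4$ points. With probability at least $1-Cp^{-2}$ we also have $\max_an_2^{-1}\sum_{i>n_1}(x_a^i)^2\le C$. On this event, both $\hat F_j$ and $\int_0^1\mathbb E_tF_j\,dt$ are Lipschitz in $s$ with constant $Ch^{-2}$. The bound therefore extends from the grid to all $s$. □
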